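# Untruncated Hypergradients from Odd-Lag Gradient Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradient methods tune a preconditioner while using it. The LODO optimizer of Liao et al. differentiates through a single step, accepting truncation bias in order to avoid second derivatives. We ask what this trade costs, and whether it is necessary, on the noisy quadratic bowl used to analyze LODO. It is not necessary. For every symmetric preconditioner, momentum and level of gradient noise, the infinite-horizon hypergradient is exactly minus the sum of the gradient autocovariances at odd lags. This gives an optimizer that uses one gradient per step and four extra vectors, and has $O(\log^2T)$ regret against the best preconditioner in any linear class. The trade is also expensive. On a three-dimensional bowl, one-step learning of a diagonal preconditioner makes the loss worse than at initialization by a factor of the order of the condition number, which is the largest order possible. With layer-wise learning rates, the truncated learning dynamics can approximate any vector field, including chaotic ones.

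## 1 Introduction

A good preconditioner can greatly speed up gradient descent, and one way to find it is to descend on the preconditioner as well. LODO (Liao et al., 2023) does this with a symmetric matrix represented by a sparse linear network. Its authors study a quadratic bowl whose minimum performs a random walk. They argue that a dense preconditioner, trained without momentum, approaches the inverse Hessian.

A preconditioner that is cheap enough to use generally cannot equal the inverse Hessian. In their own experiment, the relative approximation error ends near $0.75$. Errors then survive for many steps, and the best preconditioner for the next step need not be best in the long run. Liao et al. describe this truncation bias as the price of avoiding second derivatives. We ask: *how large is that price, and does it have to be paid?*

The answer depends on a design choice that they made for another reason, namely symmetry. On a quadratic, symmetry makes backpropagation through a step the same linear map as the one that advances the gradient by a step. The optimizer's later gradients therefore perform the backward pass.

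**Claims and Evidence.** We prove an exact formula for the untruncated hypergradient in terms of observed gradients (Theorem 4.1), and a regret bound for the resulting optimizer (Theorem 4.2). We determine the worst-case loss of one-step learning up to an absolute constant, uniformly in the momentum (Theorems 4.3 and 4.4). Finally, we show that truncated learning can follow arbitrary dynamics (Theorem 4.5). The evidence consists of proofs, and no experiments are reported.

Section 2 reviews earlier work and Section 3 gives the model and the algorithm. Section 4 contains the theorems, which Sections 5 and 6 discuss. The longer proofs are in the appendices.

## 2 Related Work

One branch of work adapts step sizes using the product of consecutive gradients (Kesten, 1958; Almeida et al., 1999; Baydin et al., 2018). Its modern convergence theory is due to Gao et al. (2024) and Chu et al. (2025), with a stochastic extension by Zhang et al. (2026). That theory compares preconditioners by their one-step progress at the points the learner visits. We compare them by the loss each would incur if used throughout.

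Wu et al. (2018) exhibited short-horizon bias for learning rate schedules on a noisy quadratic with a fixed minimum. Miller et al. (2021) found an analogous gap in performative prediction. Theorems 4.3 and 4.4 give the sharp size of the gap for learned preconditioners, and include momentum, whose analysis Liao et al. left open.

A second branch obtains long-horizon hypergradients by propagating sensitivities (Sutton, 1992; Kushner & Yang, 1995; Sharifnassab et al., 2025). The recursion contains the Hessian, which must be either applied or approximated. Lin et al. (2023) prove $O(\sqrt T)$ policy regret for such a method in a much more general, time-varying setting. They assume access to derivatives of the dynamics and a class of contractive policies. Theorem 4.2 assumes neither. Logarithmic regret is classical for regulators that estimate the whole system (Lai, 1986), which here would require quadratic memory.

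Several ingredients come from elsewhere.

- Stationary variances of momentum methods are well known (e.g., Mohammadi et al., 2021). Xiao et al. (2007) proved convexity of a similar variance by partial fractions.
- Mehra (1970) used autocorrelations to test and tune Kalman filters.
- The sign change behind Theorem 4.5 is a failure of a positive-real condition of the kind studied by Ljung (1977).
- Universality theorems are known for competing species (Smale, 1976) and for learning in games (Andrade et al., 2021).

To our knowledge, the odd-lag formula is new.

## 3 How LODO-Parity Works

The loss at time $t$ is $\ell_t=\frac12b_t^\top Hb_t$, where $H\succ0$ is $n\times n$ and $b_t=x_t-x_t^*$. The minimum and the optimizer move by

$$
x^*_{t+1}=x^*_t+s_t,\qquad g_t=Hb_t+\xi_t,\qquad m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad x_{t+1}=x_t-Gm_t. \tag{1}
$$

Here $G$ is symmetric and $0\le\beta<1$. The vectors $s_t\sim\mathcal N(0,\Sigma)$ and $\xi_t\sim\mathcal N(0,N)$ are all independent, with $\Sigma\succ0$ and $N\succeq0$. The bowl of Liao et al. has $N=0$. None of these matrices is assumed to commute with another.

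Let $\mu$ and $L$ be the smallest and largest eigenvalues of $H$, and put $\kappa=L/\mu$ and $\sigma=\lambda_{\min}(\Sigma)$. Let $J_0=\frac12\operatorname{tr}(H\Sigma)$, the loss of Newton's method when $N=0$. We use the Frobenius inner product and write $\operatorname{sym}A=(A+A^\top)/2$. The recursion (1) is stable exactly on the bounded convex set

$$
\mathcal S=\{G:\ 0\prec cG\prec2H^{-1}\},\qquad c=\frac{1-\beta}{1+\beta}.
$$

For $G\in\mathcal S$, define the stationary quantities

$$
J(G)=\mathbb E\,\ell_t,\qquad \Gamma_j=\mathbb E[g_{t+j}g_t^\top].
$$

A *class* is a linear space $\mathcal L$ of symmetric matrices containing $I$, such as the scalar, layer-wise, diagonal or banded matrices. Let $\Pi$ be the orthogonal projection onto $\mathcal L$. The goal is to minimize $J$ over $\mathcal L\cap\mathcal S$ while observing only $g_t$.

LODO moves $G$ along $g_{t+1}m_t^\top$. Our modification multiplies sums of even-step gradients by sums of odd-step gradients.

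> **Algorithm 1: LODO-Parity**
>
> **Require:** $G_1\in\mathcal L\cap\mathcal S$, meta-learning rate $\alpha$, even block length $B$, horizon $T$.
>
> For $k=1,2,\dots$:
>
> 1. Take $3B$ steps of (1) with $G=G_k$, clipping each step to length at most $T$.
> 2. Let $e,o$ be the sums of the even- and odd-indexed gradients in the middle $B$ steps. Let $e',o'$ be those sums in the last $B$ steps.
> 3. Set $Z_k=\frac1B\operatorname{sym}\big(e'(o+o')^\top+o'e^\top\big)$.
> 4. Set $G_{k+1}=G_k+\frac{\alpha}{k+B}\,\Pi Z_k$.

Only $\Pi Z_k$ has to be formed. For diagonal preconditioners, this takes two entrywise products. The clipping serves only to bound the loss on an unlikely event.

## 4 Theoretical Properties

### 4.1 The Untruncated Hypergradient

**Theorem 4.1.** *Put $W=(2H^{-1}-cG)^{-1}$ and $\Sigma'=\Sigma+4H^{-1}NH^{-1}$. For $G\in\mathcal S$,*

$$
J(G)=\frac14\operatorname{tr}(G^{-1}\Sigma)+\frac1{4c}\operatorname{tr}(W\Sigma')-\frac1{2c}\operatorname{tr}(H^{-1}N). \tag{2}
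$$

*This function tends to infinity at $\partial\mathcal S$ and is $\nu$-strongly convex, with $\nu=\sigma c^3\mu^3/16$. Its gradient is*

$$
\boxed{\ \nabla J(G)=-\operatorname{sym}(\Gamma_1+\Gamma_3+\Gamma_5+\cdots).\ } \tag{3}
$$

The coefficients in (3) do not depend on $H$, $\Sigma$, $N$ or $\beta$.

*Proof.* Let $z$ be the lag operator and $K=H^{1/2}GH^{1/2}$. For a scalar $\lambda$, put

$$
a=1-c\lambda,\qquad p_\lambda(z)=1-(1+\beta)az+\beta z^2,\qquad e_\lambda(z)=\frac{1-\beta z}{p_\lambda(z)}.
$$

Eliminating $b$ and $m$ from (1) gives

$$
H^{-1/2}g=e_K(z)\big[(1-z)H^{-1/2}\xi-zH^{1/2}s\big]. \tag{4}
$$

The polynomial $p_\lambda$ has no zero in the closed unit disk exactly when $|a|<1$, which accounts for $\mathcal S$. By the Yule–Walker equations, unit white noise filtered by $1/p_\lambda$ has autocovariances

$$
\gamma_0=\frac1{(1-\beta^2)(1-a^2)},\qquad\gamma_1=a\gamma_0,\qquad\gamma_2=((1+\beta)a^2-\beta)\gamma_0.
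$$

The sums of squared coefficients of $e_\lambda$ and of $(1-z)e_\lambda$ are therefore

$$
\begin{aligned}
r_0(\lambda)&=(1+\beta^2)\gamma_0-2\beta\gamma_1=\frac1{2\lambda}+\frac1{2c(2-c\lambda)},\\
r_1(\lambda)&=2(1+\beta+\beta^2)\gamma_0-2(1+\beta)^2\gamma_1+2\beta\gamma_2=1-\frac1c+\frac2{c(2-c\lambda)}.
\end{aligned}
$$

The coefficients of $e_K$ are polynomials in the symmetric matrix $K$, and $\xi_t$ is independent of $b_t$. Taking the mean squared norm in (4) thus gives

$$
2J+\operatorname{tr}(H^{-1}N)=\operatorname{tr}\big(r_0(K)H^{1/2}\Sigma H^{1/2}\big)+\operatorname{tr}\big(r_1(K)H^{-1/2}NH^{-1/2}\big).
$$

This is (2), which diverges at $\partial\mathcal S$. Both nonconstant terms are convex. The second derivative of the first term in direction $X$ is

$$
\tfrac12\operatorname{tr}(\Sigma G^{-1}XG^{-1}XG^{-1})\ge\frac{\sigma\|X\|_F^2}{2\|G\|^3}\ge\nu\|X\|_F^2.
$$

Differentiating (2) once gives $\nabla J=\frac14(W\Sigma'W-G^{-1}\Sigma G^{-1})$.

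Now evaluate the spectral density of (4) at $z=\pm1$. Since $e_\lambda(1)=1/\lambda$ and $e_\lambda(-1)=1/(2-c\lambda)$,

$$
\sum_{j\in\mathbb Z}\Gamma_j=G^{-1}\Sigma G^{-1},\qquad\sum_{j\in\mathbb Z}(-1)^j\Gamma_j=W\Sigma'W.
$$

Subtracting and using $\Gamma_{-j}=\Gamma_j^\top$ proves (3). ∎

Without momentum, (3) can be read term by term. Backpropagating $g_{t+j}$ to the update made at time $t$ multiplies it by $((I-GH)^\top)^{j-1}$, which equals $(I-HG)^{j-1}$ by symmetry. Also, (1) gives $\Gamma_{i+1}=(I-HG)\Gamma_i$ for $i\ge1$. The mean hypergradient truncated after $h$ steps is therefore $-F_h$, where

$$
F_h=\operatorname{sym}\sum_{j=1}^h(I-HG)^{j-1}\Gamma_j=\operatorname{sym}(\Gamma_1+\Gamma_3+\cdots+\Gamma_{2h-1}). \tag{5}
$$

### 4.2 Learning the Best Preconditioner

The next theorem concerns the stochastic algorithm itself. The class contains unstable matrices, and the algorithm is not told which they are.

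**Theorem 4.2.** *Let $\alpha\ge1/\nu$. There is a constant $C_0$, depending on the bowl, $\beta$, $\mathcal L$, $\alpha$ and the initialization, with the following property. For all $T\ge2$ and all even $B\ge C_0\log T$, Algorithm 1 satisfies*

$$
\mathbb E\sum_{t<T}\ell_t\le T\min_{\mathcal L\cap\mathcal S}J+C_0B^2.
$$

Taking $B$ of order $\log T$ gives regret $O(\log^2T)$. The proof is in Appendix A.

### 4.3 The Cost of Truncation

From here on, $N=0$. Following Liao et al., we describe one-step learning at a small meta-learning rate by its mean flow,

$$
\dot G=\Pi F(G),\qquad F(G)=\operatorname{sym}\mathbb E[g_{t+1}m_t^\top], \tag{6}
$$

where the expectation is stationary. Solutions start in $\mathcal L\cap\mathcal S$. Let $\bar J_\tau$ be the average of $J$ along a solution over $[0,\tau]$.

**Theorem 4.3.** *Every solution of (6) remains in $\mathcal S$ for all time, and*

$$
\limsup_{\tau\to\infty}\bar J_\tau\le\Big(\kappa+\frac1{2(1-\beta)}\Big)J_0.
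$$

*If $H^{-1}\in\mathcal L$, every solution converges to $(1+\beta)H^{-1}$, where $J=J_0/(1-\beta^2)$.*

The term of order $1/(1-\beta)$ is unavoidable, since (2) gives $J\ge J_0/(4c)$. The term $\kappa$ is attained too, even on a bowl where no learning was needed.

**Theorem 4.4.** *Let $\mathcal L$ be the diagonal $3\times3$ matrices, and let*

$$
\Sigma=I,\qquad H^{-1}=\operatorname{diag}(5,5,-1)+\rho\mathbf 1\mathbf 1^\top,\qquad\rho\ge5.
$$

*Then $H\succ0$, $\ 3\rho\le\kappa\le8\rho$, and $J(I/2)\le3/(1-\beta)$. Nevertheless, for every $\beta$, every solution of (6) satisfies*

$$
\liminf_{\tau\to\infty}\bar J_\tau\ge c_0\kappa,
$$

*where $c_0>0$ is an absolute constant.*

This covers the solution started at $I/2$, as well as every equilibrium. To see the mechanism, note that the two stiff directions of this bowl nearly span $\mathbf 1^\perp$. The only diagonal matrix that agrees with $H^{-1}$ as a quadratic form on that plane is $\operatorname{diag}(5,5,-1)$. One-step learning therefore pushes the third learning rate toward a negative value, and only the flat direction resists. Both theorems are proved in Appendix B.

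### 4.4 Truncated Learning Dynamics

The long-run loss is strongly convex in $G$, and each one-step loss is convex. Even so, truncated learning need not converge.

Split the coordinates into $d+1$ equal groups, and take the layer-wise class $G=\operatorname{diag}(\theta_0I,\dots,\theta_dI)$. Let $\Delta=\{\theta\ge0:\sum_i\theta_i=1\}$, and let $\Omega$ be a closed ball in its relative interior.

**Theorem 4.5.** *Fix $\beta$, a smooth vector field $V$ tangent to $\Delta$, and $\varepsilon>0$. There are a group size and matrices $H,\Sigma\succ0$ for which (6) has a locally invariant, attracting manifold that is a graph over $\Omega$. The motion on this manifold, projected to $\Omega$, follows a field within $\varepsilon$ of $V$ in $C^1$.*

*For $\beta=0$, the same holds for $\dot G=\Pi F_h(G)$, for every finite horizon $h$.*

Hyperbolic invariant sets persist under $C^1$ perturbation. Hence three learning rates can be attracted to a periodic orbit, and four can move chaotically on a suspended horseshoe. Large meta-steps play no role, since (6) is a flow. The proof is in Appendix C.

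## 5 Discussion

Formula (3) applies to any differentiable symmetric parameterization, including LODO's network. The estimated descent direction is the $\theta$-gradient of

$$
\big(e'^\top G(\theta)(o+o')+o'^\top G(\theta)e\big)/B,
$$

with the four sums held fixed. Theorem 4.2 does not extend automatically, because $J(G(\theta))$ need not be convex in $\theta$.

The results have other limits. They concern quadratic losses with additive white noise, and the constant in Theorem 4.2 depends on the instance. Theorems 4.3–4.5 concern the mean flow of plain gradient meta-updates, rather than Adam. Theorem 4.5 is consistent with Theorem 4.2 because the former chooses the bowl after the horizon, while the latter chooses the block length after the bowl.

## 6 Conclusion

On the noisy quadratic bowl, one-step truncation can cost a factor of the condition number and can prevent learning from converging. For symmetric preconditioners, neither effect has to be accepted in order to avoid second derivatives. The full hypergradient is already present in the correlations between even-step and odd-step gradients.

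## A Proof of the Regret Bound

Let $\mathcal K=\{G\in\mathcal L\cap\mathcal S:J(G)\le J(G_1)+1\}$. This set is compact and convex, and it contains the minimizer $G_*$. We first analyze an *ideal* algorithm that never clips and projects each $G_{k+1}$ onto $\mathcal K$. We then show that the real algorithm agrees with it with high probability.

Put $\eta_k=\alpha/(k+B)$, and call each run of $3B$ steps an epoch. Sums over $k$ cover the first $\lceil T/(3B)\rceil$ epochs. Constants $C$ are independent of $B$ and $T$, and $C_0$ is chosen last.

**First part: the estimator.** The state $\zeta_t=(b_t,m_{t-1})$ follows a linear recursion with additive noise. By compactness, its transition matrix satisfies $\|A_G^j\|\le Ce^{-j/C}$ on $\mathcal K$. A window of $j$ steps meets at most $2+j/(3B)$ epochs, so for large $B$ a bound of the same form holds for products across epochs. Every fixed moment of $\zeta_t$ is therefore bounded uniformly in $t$.

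At the start of epoch $k$, draw a fresh state from the stationary law for $G_k$, and run this copy with the same noise. Let $Z'_k$ be its estimator. Let $\mathbb E_k$ denote expectation given everything before this draw.

The matrix $BZ'_k$ is the sum of $\operatorname{sym}(g_tg_{t'}^\top)$ over $t$ in the last block and $t'<t$ in the last two blocks, with $t-t'$ odd. Each odd lag below $B$ occurs exactly $B$ times, and each larger lag at most $B$ times. By (3),

$$
\|\mathbb E_kZ'_k+\nabla J(G_k)\|_F\le Ce^{-B/C}.
$$

The copy's four sums, divided by $\sqrt B$, are conditionally centered Gaussian with bounded covariance, because $\sum_j\|\Gamma_j\|\le C$. Since the first block is discarded, the copy's sums differ from the actual sums by at most $Ce^{-B/C}$ in $L^4$. With $D_k=Z'_k-\mathbb E_kZ'_k$, we obtain

$$
Z_k=-\nabla J(G_k)+D_k+R_k,\qquad\mathbb E_kD_k=0,\qquad\mathbb E_ke^{\|D_k\|_F/C}\le2,\qquad\mathbb E\|R_k\|_F^2\le T^{-24}. \tag{7}
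$$

**Second part: regret of the ideal algorithm.** We use the standard argument for strongly convex losses (Hazan et al., 2007). Put $d_k=\mathbb E\|G_k-G_*\|_F^2$. Nonexpansiveness of the projection and (7) give

$$
\mathbb EJ(G_k)-J(G_*)\le\frac{d_k-d_{k+1}}{2\eta_k}-\frac\nu2d_k+C\eta_k+CT^{-12}.
$$

Since $\eta_k^{-1}-\eta_{k-1}^{-1}=1/\alpha\le\nu$, the right sides sum to at most $d_1/(2\eta_1)+C\log T\le CB$.

To pass from $J$ to the incurred losses, view $\ell$ as a quadratic form in the state, and put $Q_G(\zeta)=\sum_{j\ge0}\ell(A_G^j\zeta)$. The coefficients of this nonnegative form are Lipschitz in $G\in\mathcal K$. While $G$ is in use,

$$
\ell_t=J(G)+Q_G(\zeta_t)-\mathbb E[Q_G(\zeta_{t+1})\mid\zeta_t,G].
$$

These terms telescope in expectation, except where $G$ changes. Each change costs at most $C\eta_k\mathbb E[\|Z_k\|_F\|\zeta_{3Bk}\|^2]\le C\eta_k$. The expected total loss is thus at most $(T+3B)J(G_*)+CB^2$.

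**Third part: the two algorithms agree.** Outside an event of probability $CT^{-10}$, the ideal algorithm has all of the following properties.

1. None of its first $T$ steps is longer than $T$, and $\sum_k\|R_k\|_F\le1$.
2. $\max_k\|D_k\|_F\le C\log T$.
3. $\sum_k\eta_k^2\|D_k\|_F\le C/B$.
4. Every partial sum of $\eta_k\langle\Pi\nabla J(G_k),D_k\rangle$ is at most $1/2$.

The first two follow from the moment bounds, (7) and Markov's inequality. For the third, the weights $u_k=(B\eta_k/\alpha)^2$ are at most $1$ and sum to at most $B$. Conditional Jensen gives $\mathbb E\exp(\sum_ku_k\|D_k\|_F/C)\le2^B$, so the failure probability is at most $(2/e)^B$.

For the fourth, the increments are martingale differences whose conditional moment generating functions are at most $\exp(C\lambda^2\eta_k^2)$ for $0\le\lambda\le B/C$. Also $\sum_k\eta_k^2\le\alpha^2/B$. The exponential maximal inequality, with $\lambda$ a small multiple of $B$, gives failure probability at most $e^{-B/C}$.

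These properties imply $\sum_k\eta_k^2\|Z_k\|_F^2\le C(\log T)/B$. For large $C_0$, each unprojected update $G_k^+=G_k+\eta_k\Pi Z_k$ therefore lies in a fixed compact convex neighborhood of $\mathcal K$ inside $\mathcal S$. Taylor's theorem gives

$$
J(G_k^+)\le J(G_k)+\eta_k\langle\Pi\nabla J(G_k),D_k+R_k\rangle+C\eta_k^2\|Z_k\|_F^2.
$$

By induction, $J(G_k^+)\le J(G_1)+\frac12+C(\log T)/B\le J(G_1)+1$. The projection never acts, so the algorithms agree.

Finally, clipping ensures $\|x_t-x_0\|\le T^2$ for the real algorithm, and hence $\mathbb E\ell_t^2\le CT^8$. By Cauchy–Schwarz, the exceptional event contributes at most $CT\cdot T^4\cdot T^{-5}=C$. ∎

## B Elaboration on the Cost of Truncation

### B.1 Derivation of the Mean Field

Let $\int$ denote the average over $\varphi\in[-\pi,\pi]$. Put $M=\mathbb E[m_tm_t^\top]$, $\bar G=G/(1+\beta)$, and

$$
w=\frac{1-\cos\varphi}c+i\sin\varphi,\qquad\chi=\frac{\cos\varphi-\beta}{1-\beta},\qquad U=(G-wH^{-1})^{-1}=H^{1/2}(K-w)^{-1}H^{1/2}.
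$$

The point $w$ traces an ellipse that meets the real axis at $0$ and $2/c$.

**Lemma B.1.** *For $G\in\mathcal S$,*

$$
M=\int U\Sigma U^*,\qquad F=\int\chi\,U\Sigma U^*=\operatorname{sym}\big((I-H\bar G)M\big),\qquad M\succeq\frac{\sigma H}{2\|G\|}, \tag{8}
$$

$$
\operatorname{tr}(GM)=\operatorname{tr}(W\Sigma),\quad\operatorname{tr}\big((2G-cGHG)M\big)=2J_0,\quad2\operatorname{tr}(H^{-1}M)=\operatorname{tr}\big((G^{-1}+cW)\Sigma\big). \tag{9}
$$

*Proof.* At $z=e^{i\varphi}$, the transfer function from $s$ to $m$ in (1) is $-U$. Together with $(1-\beta)g_{t+1}=m_{t+1}-\beta m_t$, this gives both integrals.

The last relation also gives $\operatorname{sym}\mathbb E[g_{t+1}(m_{t+1}+\beta m_t)^\top]=(1+\beta)M$. From $g_{t+1}=g_t-HGm_t-Hs_t$, we have $\operatorname{sym}\mathbb E[g_tm_t^\top]=F+\operatorname{sym}(HGM)$. Combining these by stationarity gives the second formula for $F$.

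Since $|p_\lambda(e^{i\varphi})|=(1-\beta)|\lambda-w|$,

$$
\int|\lambda-w|^{-2}=(1-\beta)^2\gamma_0=\frac1{\lambda(2-c\lambda)}. \tag{10}
$$

Taking traces in an eigenbasis of $K$ yields (9). Equation (10) also gives $\int UGU^*=W\succeq H/2$. The lower bound on $M$ follows because $\Sigma\succeq\sigma G/\|G\|$. ∎

### B.2 Proof of Theorem 4.3

**First part: an energy inequality.** Holding $M$ fixed, the concave function $q(Y)=\operatorname{tr}((Y-\frac12YHY)M)$ has gradient $F$ at $Y=\bar G$. We have $q(I/L)\ge\operatorname{tr}M/(2L)$. We also have $q(\bar G)\le J_0$, by (9) and $c\le1/(1+\beta)$. Therefore

$$
-\frac{1+\beta}2\frac d{d\tau}\|\bar G-I/L\|_F^2=\langle F,I/L-\bar G\rangle\ge\frac{\operatorname{tr}M}{2L}-J_0. \tag{11}
$$

**Second part: solutions remain stable.** Suppose a maximal solution ends at a finite time $\tau_\partial$. By (11), $\operatorname{tr}M$ is integrable up to that time. Since $\|F\|_F\le C\operatorname{tr}M$, the solution converges to some $G_\partial\in\partial\mathcal S$. By (9), $\operatorname{tr}M\to\infty$.

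Split the integral in (8) according to the sign of $\chi$, writing $F=F_+-F_-$ with $0\preceq F_\pm\preceq CM$. The quantity $\lambda\int\chi_+|\lambda-w|^{-2}$ is bounded on $(0,2/c)$. For $\lambda\le1/c$ this follows from (10). For larger $\lambda$ it holds because the arc where $\chi>0$ stays away from $[1/c,2/c]$. Hence $\langle F_+,G\rangle$ is bounded. In the same way, $\langle F_-,2H^{-1}/c-G\rangle$ is bounded.

Every limit point $(Q_+,Q_-)$ of $(F_+,F_-)/\operatorname{tr}M$ therefore satisfies

$$
\langle Q_+,G_\partial\rangle=\langle Q_-,2H^{-1}/c-G_\partial\rangle=0.
$$

Consequently $\langle Q_+-Q_-,G_\partial-G'\rangle\le0$ for all $G'\in\mathcal S$.

Let $v=G_\partial-G(\tau)$, and let $A_\tau$ be the integral of $\operatorname{tr}M$ from $\tau$ to $\tau_\partial$. Integrating $\langle\dot G,v\rangle=\langle F,v\rangle$ over that interval gives $\|v\|_F^2\le o(1)\|v\|_FA_\tau$ as $\tau\to\tau_\partial$. On the other hand, (11) gives $\|v\|_F\ge A_\tau/C$ near $\tau_\partial$. This is a contradiction.

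**Third part: time averages.** Since $\mathcal S$ is bounded, (11) shows that the time average of $\operatorname{tr}M$ is at most $2LJ_0+o(1)$. By (8) and (9),

$$
\frac12\frac d{d\tau}\|G\|_F^2=\langle F,G\rangle=\frac{2J_0-(1+\beta)\operatorname{tr}(GM)}{1-\beta}.
$$

The average of $\operatorname{tr}(GM)$ therefore tends to $2J_0/(1+\beta)$. Equations (2) and (9) give

$$
J\le\frac{\operatorname{tr}M}{2\mu}+\frac{\operatorname{tr}(GM)}{4c},
$$

and averaging proves the bound.

If $H^{-1}\in\mathcal L$, put $X=H^{-1}-\bar G$. Then

$$
\frac{1+\beta}2\frac d{d\tau}\|X\|_F^2=-\operatorname{tr}(XHXM)\le-\frac{\sigma\mu^2}{2\|G\|}\|X\|_F^2,
$$

so $X\to0$. The limiting loss follows from (2). ∎

### B.3 Proof of Theorem 4.4

**First part: the bowl.** Let $D=\operatorname{diag}(5,5,-1)$. Two eigenvalues of $H^{-1}$ are at least $5$, and

$$
\det(H^{-1}-I/2)=\tfrac{243}8\big(\tfrac{2\rho}9-1\big)>0.
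$$

Thus $0\prec H\preceq2I$ and $\operatorname{tr}H\le3$. The test vector $(1,1,-2)$ shows that the smallest eigenvalue of $H^{-1}$ is at most $1$. The largest lies in $[3\rho,3\rho+5]$, which gives the bounds on $\kappa$. At $G=I/2$ we have $W\preceq H$, so $J\le\frac32+\frac3{4c}\le3/(1-\beta)$.

The Sherman–Morrison formula gives $H\mathbf 1=D^{-1}\mathbf 1/(1-3\rho/5)$. Hence

$$
\|\rho H\mathbf 1\|\le3,\qquad\mathbf 1^\top H\mathbf 1\le\frac3{2\rho}.
$$

Since $m_t$ is an average of gradients, Jensen's inequality and Cauchy–Schwarz give

$$
\mathbf 1^\top M\mathbf 1\le\mathbb E(\mathbf 1^\top Hb_t)^2\le3J/\rho.
$$

Let $P$ be the projection onto $\mathbf 1^\perp$. From $PH^{-1}P=PDP\preceq5P$, we get $\|H^{-1/2}P\|^2\le5$, and so $H\succeq P/5$.

**Second part: the drift.** Put $X=D-\bar G$ and $r=\|X\|_F$. Since $G\succ0$, we have $X_{33}<-1$. Thus $r\ge1$ and $\|G\|\le2(r+5)\le12r$. By (8),

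$$
\langle F,X\rangle=\operatorname{tr}(XHXM)+\mathbf 1^\top MX(\rho H\mathbf 1).
$$

For diagonal $X$, we have $\|PXP\|_F^2=\frac13r^2+\frac19(\operatorname{tr}X)^2$. The first term is therefore at least

$$
\frac{\operatorname{tr}(XHXH)}{2\|G\|}\ge\frac{\|PXP\|_F^2}{25\cdot24r}\ge\frac r{1800}.
$$

By Cauchy–Schwarz, the second term has absolute value at most $3r\sqrt{3J\operatorname{tr}M/\rho}$. Hence

$$
(1+\beta)\dot r=-\frac{\langle F,X\rangle}r\le-\frac1{1800}+3\sqrt{\frac{3J\operatorname{tr}M}\rho}.
$$

The function $r$ is bounded, and the average of $\operatorname{tr}M$ is at most $L\operatorname{tr}H+o(1)\le6+o(1)$. Averaging and applying Cauchy–Schwarz in time gives

$$
\liminf_{\tau\to\infty}\bar J_\tau\ge\frac{\rho}{162\cdot1800^2}.
$$

Since $\rho\ge\kappa/8$, the theorem follows. ∎

## C Proof of the Universality Theorem

We treat both cases together. By (5), the field $F_h$ has the integral form (8) with $\chi=\sin(2h\varphi)/(2\sin\varphi)$. In either case, $\chi$ is even and continuous, with a simple zero at $\varphi_0=\arccos\beta$.

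The strategy is to concentrate the noise on either side of this frequency, which produces certain vector fields with both signs. We show that these span all polynomial fields, and then realize the construction by a layer-wise bowl.

Call $(K,S)$ *admissible* if $K(\theta)=\sum_i\theta_iK_i$ with $0\prec K_i\prec(2/c)I$, and $S\succeq0$. The matrices may have any size. The pair defines a field

$$
f_i(\theta)=\int\chi\,\operatorname{tr}\big(K_i(K-w)^{-1}S(K-\bar w)^{-1}\big). \tag{12}
$$

Identify its component tangent to $\Delta$ with the one-form $\sum_if_i\,d\theta_i$ on $\Delta$. Let $\mathcal Q$ be the $C^1(\Delta)$ closure of all these forms. Direct sums and rescalings of $S$ show that $\mathcal Q$ is a convex cone.

**First part: selecting a frequency.** Fix an admissible $K$ and a real vector $y$, and put

$$
\omega_\varphi=y^\top(K-\bar w)^{-1}\,dK\,(K-w)^{-1}y.
$$

This form is real and is even in $\varphi$. Choose a diagonal matrix $\Lambda$ with entries $\lambda_j\in(0,2/c)$ and a real vector $r$. For small $\delta$, the pair defined on $\Delta$ by

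$$
K^\delta=\begin{pmatrix}\Lambda&\delta\mathbf 1y^\top\\\delta y\mathbf 1^\top&K(\theta)\end{pmatrix},\qquad S^\delta=\delta^{-2}\begin{pmatrix}rr^\top&0\\0&0\end{pmatrix}
$$

is admissible. Only the lower right block of $dK^\delta$ is nonzero. As $\delta\to0$, the lower block of $\delta^{-1}(K^\delta-w)^{-1}(r,0)$ converges smoothly to $-q(w)(K-w)^{-1}y$, where $q(w)=\sum_jr_j/(\lambda_j-w)$. Hence

$$
\int\chi\,|q|^2\,\omega_\varphi\in\mathcal Q.
$$

Suppose a complex measure on the ellipse annihilates $1/(\lambda-w)$ for every $\lambda\in(0,2/c)$. By analyticity, it annihilates $1/(p-w)$ for every $p$ inside the ellipse. By Hahn–Banach, $q$ can therefore approximate

$$
q_p(w)=\frac1{(p-w)(\bar p-w)}
$$

uniformly on the ellipse, for every nonreal interior $p$. Real coefficients suffice because $\overline{q_p(\bar w)}=q_p(w)$.

Now let $p\to w(\varphi_1)$, where $0<\varphi_1<\pi$. Then $\int|q_p|^2\to\infty$, while $q_p$ stays bounded outside any neighborhood of $\pm\varphi_1$. Normalizing gives $\chi(\varphi_1)\,\omega_{\varphi_1}\in\mathcal Q$.

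**Second part: obtaining every form.** Divide by $|\chi(\varphi_1)|$ and let $\varphi_1\to\varphi_0$ from each side. This shows that $\omega_{\varphi_0}$ lies in the closed linear space $\mathcal V=\mathcal Q\cap(-\mathcal Q)$.

Write $w_0=w(\varphi_0)$. For any symmetric matrix $Y(\theta)$ with affine entries, $K=(\operatorname{Re}w_0)I+\delta(\operatorname{Im}w_0)Y$ is admissible for small $\delta$. By polarization in $y$, the real part of every entry of

$$
(I-i\delta Y)^{-1}\,dY\,(I+i\delta Y)^{-1}
$$

lies in $\mathcal V$. So do its Taylor coefficients in $\delta$. Hence $\mathcal V$ contains every entry of $\sum_{j=0}^{2k}(-1)^jY^j\,dY\,Y^{2k-j}$.

Take $Y$ tridiagonal of size $2k+2$, with zero diagonal and affine off-diagonal entries $l_0,\dots,l_{2k}$. The upper right entry of the last sum is

$$
v\,du-u\,dv,\qquad u=\prod_{j\text{ even}}l_j,\qquad v=\prod_{j\text{ odd}}l_j.
$$

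Padding with factors equal to $1$ makes $u$ and $v$ arbitrary monomials. The case $v=1$ shows that $\mathcal V$ contains the differential of every monomial. It therefore contains $d(uv)+(v\,du-u\,dv)=2v\,du$, and so every polynomial one-form.

Polynomial forms approximate $V$ in $C^1$. Fix an admissible pair whose field $f$ has tangential part within $\varepsilon/2$ of $V$. After a small perturbation, we may assume $S\succ0$.

**Third part: realizing a pair by a bowl.** Let $(K,S)$ be any admissible pair with $S\succ0$. Put $R=[K_0^{1/2}\ \cdots\ K_d^{1/2}]$, so that $RGR^\top=K(\theta)$ for layer-wise $G$. Since $R$ has full row rank, there is $\Sigma\succ0$ with $R\Sigma R^\top=S$. Set $H_\delta=R^\top R+\delta I$.

Work on a small compact neighborhood of $\Omega$ in $\mathbb R^{d+1}$. For small $\delta$, the eigenvalues $\lambda$ of $H_\delta G$ lie in $(0,\lambda_1]$, for a fixed $\lambda_1<2/c$. For each $w\ne0$ on the ellipse,

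$$
U_\delta=(H_\delta G-w)^{-1}H_\delta\longrightarrow R^\top(K-w)^{-1}R
$$

uniformly in $\theta$. The matrix $G^{1/2}U_\delta G^{1/2}$ is normal, with eigenvalues $\lambda/(\lambda-w)$. These are uniformly bounded, because distance to the ellipse is concave inside it and hence is at least $\lambda/C$ at $\lambda$.

Let $E_i$ be the projection onto group $i$. Since $\partial_iU_\delta=-U_\delta E_iU_\delta$, the derivatives of $U_\delta$ are bounded and converge as well. By dominated convergence in (8), $\operatorname{tr}(E_iF)$ converges to (12) in $C^2$. The flow is $\dot\theta_i=\operatorname{tr}(E_iF)/\operatorname{tr}E_i$, and we absorb the common denominator into $\Sigma$.

**Fourth part: making the simplex attract.** Take the direct sum of the pair from the second part with the scalar pair $K_i=1+\beta$, $S=A$, where $A$ is large. The resulting field is

$$
f(\theta)+A\,\psi\Big(\sum_i\theta_i\Big)\mathbf 1.
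$$

By (8), or by (5) in the second case, $\psi(1)=0$ and $\psi'(1)<0$.

We use the following form of the persistence theorem of Fenichel (1971, 1979). Suppose a smooth field near $\Omega$ vanishes on the hyperplane of $\Delta$ and has a negative normal eigenvalue there. Then every sufficiently $C^2$-close smooth field has a locally invariant, attracting graph over $\Omega$. This graph tends to $\Omega$ in $C^1$ as the perturbation tends to zero.

Choose $A$ large, and then realize the direct sum by the third part with $\delta$ small. After division by $A$, the learning field is as close as we wish in $C^2$ to $\psi(\sum_i\theta_i)\mathbf 1$, so the persistence theorem applies. The term $A\psi\mathbf 1$ has no tangential part. The projected motion on the graph is therefore arbitrarily close in $C^1$ to the tangential part of $f$, and hence within $\varepsilon$ of $V$. ∎
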